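# A Short Convergence Proof for Optimal Online Control of a Current-Limited Converter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-connected converter must keep its current below a hard limit while it moves between operating points. Streitmatter, Joswig-Jones and Zhang proposed a controller that does so by alternating a projected gradient step on a semidefinite program with a rank-1 adjustment. Their convergence proof passes through Lagrangian duality, a case analysis of a dual matrix and a theorem from graph theory.

This paper gives an elementary proof based on one estimate for the root of a scalar quadratic. The setting is theirs: one converter on a fixed grid, a convex $L$-smooth cost with any positive trace regularization, and two outputs with linearly independent linear parts, which the controller's formulas require. For every step size at most $1/L$ and every safe initial current, the iterates remain safe and converge to an asymptotically stable global optimum. The proof also shows that this optimum is unique and gives an explicit geometric rate.

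## I. Introduction

A growing share of generation and load reaches the grid through power electronic converters. These devices tolerate little overcurrent, and adding a limiter to an existing control loop can destabilize it [3]. This motivates controllers that have the current limit built in.

Streitmatter, Joswig-Jones and Zhang showed that the outputs attainable under a current limit form a convex set [1], [2]. In [1] they used this geometry to design an online controller. Their main result, [1, Theorem 2], states that the controller converges safely to a globally optimal current and is asymptotically stable.

The proof in [1] has several layers. Exactness of a semidefinite description is imported from [2]. Optimal matrices are shown to have rank one by a three-case analysis of the optimality conditions, which invokes a theorem of van der Holst [4]. A second Lagrangian argument shows that the rank-1 adjustment does not increase the cost. Convergence is then inferred from strict decrease of the cost, and the limiting argument that this inference needs is left implicit.

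In this paper, we replace these layers with one observation: the rank-1 adjustment lowers the cost by at least a fixed multiple of an explicit relaxation gap. At the midpoint of two lifted currents, that gap is a quarter of their squared distance. Hence the cost grows quadratically away from the optimum, and each iteration removes a fixed fraction of the excess cost. No dual variables, rank arguments or convergent subsequences are needed, and no lemma of [1] or [2] is used.

Several ingredients are known. The reduction to a scalar quadratic appears in [1], [2]. Replacing $\|x\|^2$ by a variable $t\ge\|x\|^2$, and returning to equality along a line, is the method of Wang and Xia [5, Theorem 1], who build on Beck [6]. Comparing a gradient step with the segment to the optimum is due to Nesterov [7]. Linear convergence under quadratic growth is developed in [8], [9]. What we add is the quantitative estimate (4) and its use at the midpoint.

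Section II recalls the model. Section III proves the estimate and deduces the convexity theorem of [1] for every impedance. Section IV describes the controller and proves the main theorem, and Section V concludes.

## II. Model and Problem Formulation

### A. Converter Model

As in [1], a balanced three-phase converter is connected through an impedance $R+jX$ to an infinite bus with dq voltage $(E,0)$, where $E>0$. These parameters are fixed and known, and $R$ and $X$ may be any real numbers. Fast dynamics are neglected, so the commanded current is the actual current.

Write $x=(x_1,x_2)$ for the dq current and $r=I_{\max}$ for its limit. The safe set is
$$\mathcal I=\{x\in\mathbb R^2:\|x\|\le r\}.$$
Active power, reactive power and squared terminal voltage are
$$
\begin{aligned}
P&=\tfrac32\left(R\|x\|^2+Ex_1\right),\\
Q&=\tfrac32\left(X\|x\|^2-Ex_2\right),\\
V^2&=(R^2+X^2)\|x\|^2+2E(Rx_1-Xx_2)+E^2 .
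\end{aligned}\tag{1}
$$

### B. Optimal Control Problem

The controller tracks two of these three quantities. Any such pair has the form
$$S(x)=Ax+\|x\|^2q+\zeta,\tag{2}$$
where $q,\zeta\in\mathbb R^2$ and $A$ is a $2\times2$ matrix with rows $a_1^\top,a_2^\top$. Given a convex cost $f_0$ and a regularization constant $\rho>0$, the goal is to minimize
$$F(x)=f_0(S(x))+\rho\,(\|x\|^2+1)$$
over $\mathcal I$. In general, $F$ is not convex.

The controller of [1] is defined through $A^{-1}$. By (1), $A$ is invertible except for the pair $(P,V^2)$ with $X=0$ and the pair $(Q,V^2)$ with $R=0$. Section IV-E treats these exceptions.

## III. Convexity of the Feasible Region

**Theorem 1.** *For every impedance and every choice of two outputs, the feasible region $S(\mathcal I)$ is convex.*

Define a convex set and an affine map by
$$\mathcal K=\{(w,t)\in\mathbb R^2\times\mathbb R:\|w\|^2\le t\le r^2\},\qquad \ell(w,t)=Aw+tq+\zeta,$$
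so that $S(x)=\ell(x,\|x\|^2)$. Both theorems of this paper rest on the following lemma.

**Lemma 1.** *Let $A$ be invertible and $c=A^{-1}q$. Given $(w,t)\in\mathcal K$, put $d=w+tc$. Then the equation*
$$\|d-\mu c\|^2=\mu\tag{3}$$
*has a smallest real root $\mu_1$. The current $x=d-\mu_1c$ lies in $\mathcal I$, satisfies $S(x)=\ell(w,t)$, and obeys*
$$t-\|x\|^2\ \ge\ \frac{t-\|w\|^2}{1+2r\|c\|}.\tag{4}$$

*Proof.* The polynomial $\|d-\mu c\|^2-\mu$ is positive for $\mu<0$ and equals $\|w\|^2-t\le0$ at $\mu=t$. It therefore has a smallest root $\mu_1\in[0,t]$, and $\|x\|^2=\mu_1\le t\le r^2$. Multiplying $x+\|x\|^2c=w+tc$ by $A$ gives $S(x)=\ell(w,t)$.

Put $s=t-\|x\|^2\ge0$. Then $x-w=sc$, so
$$t-\|w\|^2=s+(x-w)^\top(x+w)\le s\,(1+2r\|c\|).\qquad\blacksquare$$

*Proof of Theorem 1.* It suffices to show that $S(\mathcal I)$ equals the convex set $\ell(\mathcal K)$. The inclusion $S(\mathcal I)\subseteq\ell(\mathcal K)$ is immediate. For invertible $A$, Lemma 1 gives the reverse inclusion. For singular $A$, take $(w,t)\in\mathcal K$ and move from $w$ along a null vector of $A$ to a point $x$ with $\|x\|^2=t$. Then $x\in\mathcal I$ and $S(x)=\ell(w,t)$. $\blacksquare$

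## IV. Dynamic Controller

### A. Semidefinite Formulation

The controller works on the compact convex set
$$\mathcal W=\left\{W=\begin{bmatrix}H&w\\w^\top&1\end{bmatrix}\succeq0:\ t:=\operatorname{Tr}H\le r^2\right\}.$$
Matrices carry the trace inner product and the Frobenius norm. For $W\in\mathcal W$ we have $H\succeq ww^\top$, so $(w,t)\in\mathcal K$. We call
$$\delta(W)=t-\|w\|^2\ge0$$
the *gap* of $W$. A safe current $x$ is represented by its lift
$$\Lambda(x)=\begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}^{\top}\in\mathcal W .$$

With
$$M_i=\begin{bmatrix}q_iI_2&a_i/2\\a_i^\top/2&\zeta_i\end{bmatrix},\qquad i=1,2,$$
the objective in [1] is
$$f(W)=f_0\big(\operatorname{Tr}(M_1W),\operatorname{Tr}(M_2W)\big)+\rho\operatorname{Tr}W.$$
Expanding the traces gives
$$f(W)=f_0(\ell(w,t))+\rho\,(t+1),\qquad f(\Lambda(x))=F(x).\tag{5}$$

### B. Extracting a Current from a Matrix

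Let $A$ be invertible and $W\in\mathcal W$. The rank-1 adjustment of [1] forms
$$d=A^{-1}\begin{bmatrix}\operatorname{Tr}(M_1W)-\zeta_1\\ \operatorname{Tr}(M_2W)-\zeta_2\end{bmatrix},$$
takes the smallest root $\mu_1$ of (3), and returns $\Phi(W)=d-\mu_1c$. (The first version of [1] misprints the sign of $d$. We use the sign of the revised version.)

Since $d=w+tc$, this is exactly the current of Lemma 1. It is therefore well defined and safe, and it has the same outputs as $W$. By (5), $f(W)-F(\Phi(W))=\rho\,(t-\|\Phi(W)\|^2)$. Thus (4) becomes
$$F(\Phi(W))\le f(W)-\kappa\,\delta(W),\qquad \kappa=\frac{\rho}{1+2r\|c\|}>0.\tag{6}$$

### C. Modified Projected Gradient Descent

Let $\Pi$ denote the nearest-point projection onto $\mathcal W$.

**Algorithm 1** (from [1]). Given $x^0\in\mathcal I$ and a step size $\alpha>0$, repeat for $k=0,1,2,\dots$:

1. Lift: $W^k=\Lambda(x^k)$.
2. Descend: $W^{k+1}_{\rm PGD}=\Pi\big(W^k-\alpha\nabla f(W^k)\big)$.
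3. Adjust: $x^{k+1}=\Phi(W^{k+1}_{\rm PGD})$.

The next statement contains [1, Theorem 2]. The uniqueness and the rate are additional.

**Theorem 2.** *Let $A$ be invertible and $\rho>0$. Let $f_0$ be convex and differentiable, with $\nabla f$ being $L$-Lipschitz on $\mathcal W$, and let $\alpha>0$ satisfy $\alpha L\le1$. Then $F$ has a unique minimizer $x^*$ over $\mathcal I$, and $\Lambda(x^*)$ minimizes $f$ over $\mathcal W$. For every $x^0\in\mathcal I$, all iterates of Algorithm 1 lie in $\mathcal I$ and*
$$\|x^k-x^*\|^2\le\frac2\kappa\Big(1-\frac\eta2\Big)^k\big(F(x^0)-F(x^*)\big),\tag{7}$$
*where $\eta=\min\{1,\ \alpha\kappa/(8(1+r^2))\}$. In particular, $x^*$ is an asymptotically stable equilibrium that attracts all of $\mathcal I$.*

If $f_0$ has an $L_0$-Lipschitz gradient as a function of the two outputs, one may take $L=L_0(\|M_1\|^2+\|M_2\|^2)$. The only fact we use about smoothness is the standard pair of bounds for a convex $L$-smooth function [10, Section 2.1]:
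$$0\le f(Y)-f(W)-\langle\nabla f(W),Y-W\rangle\le\tfrac L2\|Y-W\|^2,\qquad W,Y\in\mathcal W.\tag{8}$$

### D. Proof of Theorem 2

Every iterate is safe because $\Phi$ maps $\mathcal W$ into $\mathcal I$. Let $x^*$ minimize the continuous function $F$ over the disk $\mathcal I$. By (6), $F(x^*)\le F(\Phi(W))\le f(W)$ for all $W\in\mathcal W$, so $\Lambda(x^*)$ minimizes $f$.

Write $\Delta(x)=F(x)-F(x^*)$. Fix $x\in\mathcal I$ and consider the segment
$$W_\theta=(1-\theta)\Lambda(x)+\theta\Lambda(x^*)\in\mathcal W,\qquad 0\le\theta\le1.$$
By convexity of $f$,
$$f(W_\theta)\le F(x^*)+(1-\theta)\Delta(x).\tag{9}$$

*Step 1: the cost grows quadratically.* The parallelogram law gives $\delta(W_{1/2})=\frac14\|x-x^*\|^2$. By (6) and (9),
$$F(x^*)\le F(\Phi(W_{1/2}))\le F(x^*)+\tfrac12\Delta(x)-\tfrac\kappa4\|x-x^*\|^2 .$$
Hence
$$\|x-x^*\|^2\le\frac2\kappa\,\Delta(x),\tag{10}$$
which also shows that $x^*$ is unique.

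*Step 2: each iteration contracts the excess cost.* Let $W=\Lambda(x)$, $W^+=\Pi(W-\alpha\nabla f(W))$ and $x^+=\Phi(W^+)$. Completing the square shows that $W^+$ minimizes
$$m(Y)=f(W)+\langle\nabla f(W),Y-W\rangle+\tfrac1{2\alpha}\|Y-W\|^2$$
over $\mathcal W$. By (8) and $\alpha L\le 1$, we have $f(Y)\le m(Y)\le f(Y)+\frac1{2\alpha}\|Y-W\|^2$ on $\mathcal W$. Together with (6), this gives
$$F(x^+)\le f(W^+)\le m(W^+)\le m(W_\theta)\le f(W_\theta)+\frac{\theta^2}{2\alpha}\|\Lambda(x)-\Lambda(x^*)\|^2 .$$
The identity $uu^\top-vv^\top=u(u-v)^\top+(u-v)v^\top$ shows that $\|\Lambda(x)-\Lambda(x^*)\|\le2\sqrt{1+r^2}\,\|x-x^*\|$. Using (9), we obtain
$$\Delta(x^+)\le(1-\theta)\Delta(x)+\frac{2(1+r^2)\theta^2}{\alpha}\|x-x^*\|^2 .\tag{11}$$
Now insert (10) and take $\theta=\eta$:
$$\Delta(x^+)\le\Big(1-\eta+\frac{4(1+r^2)}{\alpha\kappa}\,\eta^2\Big)\Delta(x)\le\Big(1-\frac\eta2\Big)\Delta(x).$$

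Iterating this inequality and applying (10) to $x^k$ proves (7). The right side of (7) vanishes when $x^0=x^*$, so $x^*$ is an equilibrium. It tends to zero uniformly in $k$ as $x^0\to x^*$, which gives Lyapunov stability. It tends to zero as $k\to\infty$ for every $x^0\in\mathcal I$, which gives attraction. $\blacksquare$

### E. The Singular Cases

This subsection is not needed for Theorem 2. It shows what remains true when $A$ is singular, and why invertibility cannot be dropped.

The formula for $\Phi$ is then undefined, but the adjustment can be read as returning any current of least magnitude with the same outputs as $W$. The proof of Theorem 1 supplies a current with these outputs and $\|x\|^2=t$. So the adjusted current is safe and $F(\Phi(W))\le f(W)$, which is the only property of $\Phi$ used to derive (11).

Keep the other hypotheses of Theorem 2, and let $x^*$ be any minimizer of $F$. Since $\|x-x^*\|\le2r$, inequality (11) gives
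$$\limsup_{k\to\infty}\Delta(x^k)\le\frac{8r^2(1+r^2)}{\alpha}\,\theta\qquad\text{for every }\theta\in(0,1].$$
Thus the cost still converges to its global minimum along safe currents.

Asymptotic stability, however, can fail. Track $(P,V^2)$ with $X=0$ and $R\neq0$. By (1),
$$V^2-\tfrac43RP=E^2-R^2\|x\|^2.$$
The linear cost $f_0=\rho R^{-2}(V^2-\frac43RP)$ makes $f$ constant on $\mathcal W$, so the descent step returns $W^k$. The outputs never change, and by the displayed identity neither does $\|x^k\|$. Hence no current is asymptotically stable.

## V. Conclusion

The convergence theorem of [1] follows from locating one root of a scalar quadratic and using convexity along one segment. Whenever the controller's formulas are defined, the argument also gives a unique optimal current and a geometric rate, under the same convexity and smoothness assumptions. The guaranteed rate deteriorates as $\rho\to0$, and we do not claim that it is sharp. Multi-converter networks and inner-loop dynamics lie outside the model treated here.

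## References

[1] L. Streitmatter, T. Joswig-Jones and B. Zhang, "Convexity and optimal online control of grid-interfacing converters with current limits," arXiv:2603.17135, 2026.

[2] L. Streitmatter, T. Joswig-Jones and B. Zhang, "Geometry of the feasible output regions of grid-interfacing inverters with current limits," arXiv:2503.13788, 2025.

[3] B. Fan, T. Liu, F. Zhao, H. Wu and X. Wang, "A review of current-limiting control of grid-forming inverters under symmetrical disturbances," *IEEE Open Journal of Power Electronics*, vol. 3, pp. 955–969, 2022.

[4] H. van der Holst, "Graphs whose positive semi-definite matrices have nullity at most two," *Linear Algebra and its Applications*, vol. 375, pp. 1–11, 2003.

[5] S. Wang and Y. Xia, "Uniform quadratic optimization and extensions," arXiv:1508.01000, 2015.

[6] A. Beck, "On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls," *Journal of Global Optimization*, vol. 39, pp. 113–126, 2007.

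[7] Yu. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming*, vol. 140, pp. 125–161, 2013.

[8] I. Necoara, Yu. Nesterov and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," arXiv:1504.06298, 2015.

[9] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," arXiv:1602.06661, 2016.

[10] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
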